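# Minimax estimation of a cumulative distribution function under stable Berkson and classical errors when the latent variable has light tails

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $Y=X+\varepsilon$ and $W=X+\delta$, where $X$, the classical error $\varepsilon$ and the Berkson error $\delta$ are independent. The errors have known symmetric stable distributions with indices $\gamma_\varepsilon\ge\gamma_\delta$, and $\varepsilon$ has the larger scale if the indices agree. We estimate the distribution function of $W$ from $n$ copies of $Y$ when $X$ has tails of order $\exp\{-(x/M)^\tau\}$ or is bounded ($\tau=\infty$). We show that the minimax mean squared error is $n^{-r+o(1)}$ and determine $r$. If $1/\gamma_\delta+1/\tau<1$, then $r=(1-1/\gamma_\delta-1/\tau)/(1-1/\gamma_\varepsilon-1/\tau)$. Light tails then turn the known subpolynomial rates into polynomial ones, and the known polynomial rates into nearly parametric ones. For a common index $\gamma$ with $1/\gamma+1/\tau=1$, the exponent is a harmonic measure for Cauchy errors, an explicit ratio of logarithms for Gaussian errors, and the value of a variational problem for $1<\gamma<2$. Except in this last case, we attain $r$ with an estimator that uses neither $\tau$ nor $M$.

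**Keywords** Cumulative distribution function · Deconvolution · Berkson errors · Classical errors · Harmonic measure

**Mathematics Subject Classification** 62G05 · 62G20

## 1 Introduction

Let $X$ be a random variable with an unknown distribution $\mu$, and consider the models
$$W=X+\delta,\qquad Y=X+\varepsilon .$$
Here $X$, $\delta$ and $\varepsilon$ are independent, and both error distributions are known. We wish to estimate the cumulative distribution function (cdf) $F_W$ from an i.i.d. sample $Y_1,\dots,Y_n$. In an exposure study, $X$ is the concentration of a pollutant at a station, $Y$ is its measurement, and $W$ is the exposure of a resident.

Phuong et al. (2022) studied this problem over Sobolev classes. Suppose the characteristic functions of the errors decay like $e^{-k_\varepsilon|t|^{\gamma_\varepsilon}}$ and $e^{-k_\delta|t|^{\gamma_\delta}}$. Their estimator has mean squared error $O(n^{-1})$ when $\delta$ is at least as smooth as $\varepsilon$. If $\gamma_\delta=\gamma_\varepsilon$ and $k_\delta<k_\varepsilon$, their rate is $n^{-k_\delta/k_\varepsilon}$ up to logarithms. If $\gamma_\delta<\gamma_\varepsilon$, it is slower than every power of $n$.

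A Sobolev class does not restrict the size of $X$, whereas a concentration is usually bounded or light-tailed. We ask whether this changes the rates. The question is particular to the model with two errors. In ordinary deconvolution, an analytic target density cannot have bounded support. Here $\delta$ can supply the analyticity while $X$ remains bounded.

We answer the question for symmetric stable errors, at the level of the exponent of $n$. For instance, let $X$ be bounded and $\varepsilon$ Gaussian. A Gaussian Berkson error, however small its fixed variance, then gives the rate $n^{-1+o(1)}$. A stable Berkson error of index $3/2$ gives $n^{-2/3+o(1)}$, in place of $\exp\{-c(\ln n)^{3/4}\}$. For tails of order $\exp\{-(x/M)^\tau\}$, the change occurs on the line $1/\gamma_\delta+1/\tau=1$. This is also the boundary in the uncertainty principles of Hardy (1933) and Morgan (1934).

Delaigle (2007) and Rimal and Pensky (2019) estimated the density of $W$, and Dattner et al. (2011) treated the cdf without a Berkson error. Rates for supersmooth targets and errors are given by Lacour (2006) and Butucea and Tsybakov (2008). The closest recent work is Kim and Sen (2026). For Gaussian errors, they bound the squared $L^2$ risk of the smoothed maximum likelihood estimator with the leading factor $n^{-\sigma_\delta^2/\sigma_\varepsilon^2}$, and they match this factor from below for a range of classes. We show that this estimator has a larger exponent over sub-Gaussian classes, compute that exponent, and prove it minimax. Polynomial gains from Gaussian smoothing were obtained for discrete exponential mixtures by Han et al. (2023).

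Several of our tools come from earlier work. Meister (2007) extrapolated characteristic functions by polynomials to deconvolve compactly supported densities, and Wu and Yang (2020) used moment comparison and majorizing polynomials for Gaussian mixtures. Deterministic extrapolation of analytic functions is analyzed by Batenkov et al. (2019) and Trefethen (2020). Hermite perturbations of a Gaussian mixing law appear in Kim (2014) and Polyanskiy and Wu (2021). To the best of our knowledge, the exponents in Theorem 4.2(a) and Theorems 4.3–4.5 are new.

Section 2 gives the notations and the estimator. Section 3 reduces its risk to a deterministic inequality. Section 4 states the minimax results, and Sect. 5 evaluates them in examples. The proofs are collected in Sect. 6.

## 2 Notations and the estimator

### 2.1 Notations

We write $\varphi_\nu(t):=\int e^{it\theta}\nu(d\theta)$ for a measure $\nu$, and similarly for functions and random variables. Throughout,
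$$\varphi_\varepsilon(t)=e^{-k_\varepsilon|t|^{\gamma_\varepsilon}},\qquad \varphi_\delta(t)=e^{-k_\delta|t|^{\gamma_\delta}},\qquad k_\varepsilon,k_\delta>0,\quad \gamma_\varepsilon,\gamma_\delta\in(0,2].\tag{2.1}$$
We leave out the cases in which the parametric rate is known, and so assume
$$\gamma_\delta<\gamma_\varepsilon\qquad\text{or}\qquad(\gamma_\delta=\gamma_\varepsilon\equiv\gamma,\ \ k_\delta<k_\varepsilon).\tag{2.2}$$

For $\tau,M\in(0,\infty)$, let $\mathcal T(\tau,M)$ be the set of distributions with
$$\mathbb P(|X|>x)\le 2\exp\{-(x/M)^\tau\},\qquad x\ge0 .$$
Let $\mathcal T(\infty,M)$ be the set of distributions on $[-M,M]$. With $1/\infty:=0$, put
$$\kappa_\varepsilon:=1-\frac1{\gamma_\varepsilon}-\frac1\tau,\qquad \kappa_\delta:=1-\frac1{\gamma_\delta}-\frac1\tau .$$
The Sobolev class $\mathcal S(\alpha_X,L_X)$ consists of the distributions that have a density and satisfy $\int|\varphi_X(t)|^2(1+t^2)^{\alpha_X}dt\le L_X$.

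To a pair $(\mu,\nu)$ of probability measures we attach
$$h:=\mu-\nu,\qquad \Delta:=\varphi_\mu-\varphi_\nu,\qquad D(x):=\int F_\delta(x-\theta)\,h(d\theta),$$
$$\|h\|_\varepsilon:=\|\Delta\varphi_\varepsilon\|_\infty,\qquad \|h\|_\delta:=\|\Delta\varphi_\delta\|_\infty,\qquad H^2:=\int\big(\sqrt{f_\varepsilon*\mu}-\sqrt{f_\varepsilon*\nu}\big)^2 .$$
Thus $D$ is the difference of the two cdf's of $W$, and $H$ is the Hellinger distance between the two laws of $Y$.

The letter $\eta$ denotes an arbitrarily small positive number. Positive constants $c,C$ and terms $o(\cdot)$ may depend on the errors, the class and fixed parameters such as $\eta$. They do not depend on $x$, $\mu$ or $\nu$.

### 2.2 The estimator

We first fit a probability measure $\widehat\mu$ to the data. Let $\widehat\varphi_Y$ be the empirical characteristic function. If $\gamma_\varepsilon<2$, let $\widehat\mu$ minimize
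$$\sup_{|t|\le n}\big|\widehat\varphi_Y(t)-\varphi_\nu(t)\varphi_\varepsilon(t)\big|\tag{2.3}$$
to within $1/n$ over all probability measures $\nu$. Searching a countable weakly dense set gives a measurable choice. If $\gamma_\varepsilon=2$, let $\widehat\mu$ be the nonparametric maximum likelihood estimator, which maximizes $\prod_j(f_\varepsilon*\nu)(Y_j)$. In both cases, define
$$\widehat F_W(x):=\int F_\delta(x-\theta)\,\widehat\mu(d\theta).\tag{2.4}$$
In Theorem 4.5 only, we use the *constrained version*, in which (2.3) is minimized over $\mathcal T(\tau,M)$.

**Remark 1** The estimator (2.4) is a cdf. The unconstrained $\widehat\mu$ involves neither the class nor the Berkson error. Its nonnegativity forces it to inherit enough of the concentration of $\mu$, and this takes the place of a smoothing parameter.

## 3 General error bounds

The first lemma says that the law of $Y$ is fitted at a nearly parametric rate.

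**Lemma 3.1** *Take $\nu=\widehat\mu$. Uniformly in $\mu\in\mathcal T(\tau,M)$, we have $\mathbb E\|h\|_\varepsilon^2\le n^{-1+o(1)}$. This also holds for the constrained version. For the maximum likelihood estimator with $\gamma_\varepsilon=2$, we have in addition $\mathbb EH^2\le n^{-1+o(1)}$.*

The second lemma passes from characteristic functions to bounded test functions. It needs no assumption on the tails of $\nu$.

**Lemma 3.2** *Let $\mu\in\mathcal T(\tau,M)$, let $\nu$ be any probability measure, and let $\psi$ be $\varphi_\varepsilon$ or $\varphi_\delta$. If $G$ is a primitive of a function $g$ with $\|g\|_1\le1$ and $|\varphi_g|\le\psi$, then*
$$\Big|\int G\,dh\Big|\le C\|\Delta\psi\|_\infty^{1-\eta}.$$
*In particular, $\|D\|_\infty\le C\|h\|_\delta^{1-\eta}$.*

Lemma 3.1 and Jensen's inequality give the following result at once.

**Proposition 3.3** *Let $0<r\le1$. Suppose that, for every $\eta\in(0,r)$,*
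$$\|D\|_\infty\le C\|h\|_\varepsilon^{\,r-\eta}\tag{3.1}$$
*for all $\mu\in\mathcal T(\tau,M)$ and all probability measures $\nu$. If $\gamma_\varepsilon=2$, it suffices to have (3.1) with $H$ in place of $\|h\|_\varepsilon$. Then*
$$\sup_{\mu\in\mathcal T(\tau,M)}\mathbb E\sup_{x\in\mathbb R}|\widehat F_W(x)-F_W(x)|^2\le n^{-r+o(1)}.\tag{3.2}$$
*For the constrained version, (3.1) is needed only for $\nu\in\mathcal T(\tau,M)$.*

## 4 Upper and minimax lower bounds

**Definition 4.1** We say that $r$ is the *minimax exponent* if (3.2) holds and if, for every $\alpha_X>-1/2$ and all sufficiently large $L_X$,
$$\inf_{\widetilde F}\ \sup_{\mu\in\mathcal T(\tau,M)\cap\mathcal S(\alpha_X,L_X)}\ \sup_{x\in\mathbb R}\mathbb E|\widetilde F(x)-F_W(x)|^2\ge n^{-r-o(1)}.\tag{4.1}$$
The infimum is over all estimators based on $Y_1,\dots,Y_n$.

Such an exponent is attained by $\widehat F_W$. It is the same for the maximal pointwise risk and the uniform risk, and Sobolev smoothness of $X$ does not improve it.

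**Theorem 4.2** *Let (2.1) and (2.2) hold.*

*(a) If $\kappa_\delta>0$, the minimax exponent is $\kappa_\delta/\kappa_\varepsilon$. In particular, it equals $1$ when $\gamma_\delta=\gamma_\varepsilon$.*

*(b) If $\kappa_\delta\le0$ and $\gamma_\delta<\gamma_\varepsilon$, the minimax exponent is $0$.*

*(c) If $\kappa_\delta<0$ and $\gamma_\delta=\gamma_\varepsilon$, the minimax exponent is $k_\delta/k_\varepsilon$.*

In part (a), the scales $k_\delta$, $k_\varepsilon$ and $M$ do not affect the exponent. Part (c) shows that, for stable errors, the upper exponent $k_\delta/k_\varepsilon$ of Phuong et al. (2022) is sharp over their class. Their lower bound has the exponent $2^\gamma k_\delta/k_\varepsilon$. For Gaussian errors, the value in (c) is the one found for the density by Kim and Sen (2026).

It remains to treat a common index $\gamma$ with $1/\gamma+1/\tau=1$. We begin with the two ends of this line.

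**Theorem 4.3** (Cauchy errors, bounded $X$) *Let $\gamma_\delta=\gamma_\varepsilon=1$, $k_\delta<k_\varepsilon$ and $\tau=\infty$. The minimax exponent is*
$$r=\frac{\Lambda\big(\pi k_\delta/(2k_\varepsilon)\big)}{\Lambda(\pi/2)},\qquad \Lambda(u):=\int_0^u\Big(\sin^2y+\sinh^2\frac{\pi M}{2k_\varepsilon}\Big)^{-1/2}dy .$$
*This is the harmonic measure, at $ik_\delta$, of the lines $\Im z=\pm k_\varepsilon$ in the domain $\{|\Im z|<k_\varepsilon\}\setminus[-M,M]$.*

**Theorem 4.4** (Gaussian errors, sub-Gaussian $X$) *Let $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2)$ and $\delta\sim\mathcal N(0,\sigma_\delta^2)$ with $0<\sigma_\delta<\sigma_\varepsilon$. Let $\tau=2$ and $v:=M^2/2$. The minimax exponent is*
$$r=\frac{\operatorname{arcoth}S_\delta}{\operatorname{arcoth}S_\varepsilon},\qquad S_\varepsilon:=\sqrt{1+\frac{2v}{\sigma_\varepsilon^2}},\qquad S_\delta:=S_\varepsilon\,\frac{1+v/\sigma_\delta^2}{1+v/\sigma_\varepsilon^2}.$$

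In both theorems, $r$ tends to $1$ as $M\to0$ and to $k_\delta/k_\varepsilon$ as $M\to\infty$. It is analytic in $M$, and it is monotone because the classes are nested. Hence it lies strictly between these limits.

**Theorem 4.5** *Let $\gamma_\delta=\gamma_\varepsilon=\gamma\in(1,2)$, $k_\delta<k_\varepsilon$ and $\tau=\gamma/(\gamma-1)$. Put $A:=\gamma^{-1}\tau^{1-\gamma}M^\gamma$. Let $\mathcal U_A$ be the set of subharmonic functions $U$ on $\mathbb C$ such that*
$$U(z)\le A|\Im z|^\gamma\quad(z\in\mathbb C),\qquad U(t)\le k_\varepsilon|t|^\gamma-1\quad(t\in\mathbb R).$$
*With the constrained version of $\widehat F_W$ in (3.2), the minimax exponent is*
$$r(A):=\inf\big\{k_\delta|t|^\gamma-U(t):\ U\in\mathcal U_A,\ t\in\mathbb R\big\}.$$

**Remark 2** The upper bound in Theorem 4.2(a) does not need stable errors. For the estimator based on (2.3), it suffices that $|\varphi_\varepsilon(t)|\ge ce^{-k_\varepsilon|t|^{\gamma_\varepsilon}}$, $|\varphi_\delta(t)|\le Ce^{-k_\delta|t|^{\gamma_\delta}}$ and $\mathbb E|\varepsilon|^p<\infty$ for some $p>0$. The proof is unchanged if $\|h\|_\varepsilon$ and $\|h\|_\delta$ are defined with these exponential weights.

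**Remark 3** By (6.1) below, (3.2) implies the same bound for the density $\widehat F_W'$ in the uniform norm. For Gaussian $\delta$ it also holds in $L^1$, and hence in $L^2$. To see this, take $\ell=n^\eta$ in
$$\|D'\|_1\le2\ell\|D'\|_\infty+2\mathbb P(|W|>\ell)+2\|D\|_\infty .$$

**Remark 4** We do not determine the factors $n^{o(1)}$. In Theorem 4.5, we have no closed form for $r(A)$, and we have not shown that the constraint can be dropped.

## 5 Numerical examples

Table 1 evaluates the formulas above. Its last column is the exponent in the upper bound of Phuong et al. (2022), which uses no tail condition. The sub-Gaussian class with parameter $v$ contains $\mathcal N(0,v)$.

**Table 1** Minimax exponents

| Errors | Class of $X$ | $r$ | No tail condition |
|---|---|---|---|
| Gaussian, $\sigma_\varepsilon=1$, $\sigma_\delta=1/2$ | $\tau=2$, $v=4$ | 0.28 | 1/4 |
| | $\tau=2$, $v=1$ | 0.36 | 1/4 |
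| | $\tau=2$, $v=1/4$ | 0.49 | 1/4 |
| | $\tau>2$ | 1 | 1/4 |
| Cauchy, $k_\varepsilon=1$, $k_\delta=1/2$ | $\tau=\infty$, $M=1/2$ | 0.57 | 1/2 |
| $\gamma_\varepsilon=2$, $\gamma_\delta=3/2$ | $\tau\le3$ | 0 | 0 |
| | $\tau=6$ | 1/2 | 0 |
| | $\tau=\infty$ | 2/3 | 0 |

## 6 Proofs

In proving (3.1), we may assume that $\|h\|_\varepsilon$, or $H$, is positive and small.

**Proof of Lemma 3.1** Consider (2.3), and put $Z_n:=\sup_{|t|\le n}|\widehat\varphi_Y-\varphi_Y|$. Since $\mu$ is a candidate in the minimization,
$$\|h\|_\varepsilon\le2Z_n+1/n+2\varphi_\varepsilon(n).$$
There is $p\in(0,1)$ with $\mathbb E|Y|^p\le C$, so $\varphi_Y$ is uniformly Hölder continuous. With probability at least $1-C/n$ we have $\max_j|Y_j|\le n^{2/p}$, and then $\widehat\varphi_Y$ is $n^{2/p}$-Lipschitz. Hoeffding's inequality on a grid of polynomial size gives $\mathbb EZ_n^2\le C\ln n/n$.

For Gaussian errors we use the large deviation inequality of Zhang (2009, Theorem 1). For every $p>0$, it implies that the maximum likelihood estimator satisfies $\mathbb EH^2\le Cn^{-p/(p+1)}(\ln n)^C$, uniformly over distributions with a given bound on $\mathbb E|X|^p$. Every $p$ is available here. Finally, $\|h\|_\varepsilon\le\|f_\varepsilon*h\|_1\le2H$. □

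**Proof of Lemma 3.2** We may assume that $u:=\|\Delta\psi\|_\infty\in(0,1/2]$. For $|t|\le u$ we have $|1-\varphi_\nu(t)|\le|t|\,\mathbb E|X|+Cu\le Cu$. By the truncation inequality,
$$\nu(|\theta|>2/u)\le u^{-1}\int_{-u}^u(1-\Re\varphi_\nu(t))\,dt\le Cu .$$
Move this mass to the origin. This changes $\int G\,dh$ and $\Delta$ by at most $Cu$, and the new difference $\Delta_1$ satisfies $|\Delta_1(t)|\le C|t|/u$. Fourier inversion gives
$$\Big|\int G\,dh\Big|\le Cu+\int\frac{|\Delta_1(t)|\psi(t)}{|t|}dt\le Cu+C\int\min\Big\{\frac1u,\frac u{|t|},\frac{\psi(t)}{|t|}\Big\}dt\le Cu\ln\frac1u .$$
For the last assertion, take $G=F_\delta(x-\cdot)$. □

We shall use the Landau–Kolmogorov inequality in the following form. If $g$ and each of its derivatives are bounded by fixed constants on an interval of length at least one, then on that interval
$$\|g^{(i)}\|_\infty\le C\|g\|_\infty^{1-\eta}\qquad\text{for each fixed }i.\tag{6.1}$$
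This applies to $D$ on $\mathbb R$, because every derivative of $F_\delta$ is bounded.

Call a family of pairs *light* if, for some fixed $C$ and $M'<M$, each of its measures gives mass at most $Ce^{-(x/M')^\tau}$ to $\{|\theta|>x\}$ for all $x\ge0$. For $\tau=\infty$, we require support in $[-M',M']$. In a light family, every derivative of $\Delta$ is uniformly bounded.

**Lemma 6.1** *In a light family the following hold.*

*(a) $|\Delta(t)|\varphi_\delta(t)\le C(t\|D\|_\infty)^{1-\eta}$ for $t\ge1$.*

*(b) $H\le C\|h\|_\varepsilon^{1-\eta}$ if $\gamma_\varepsilon<2$, and $H^2\le C\|h\|_\varepsilon^{1-\eta}$ if $\gamma_\varepsilon=2$.*

**Proof** (a) Fix a smooth $\chi$ supported in $[-1/2,1/2]$ with $\chi(0)=1$. Define $g$ by $\varphi_g=\chi(\cdot-t)\Delta\varphi_\delta$. Each derivative of $\varphi_g$ is bounded uniformly in $t\ge1$, so $|g(y)|\le C_k(1+|y|)^{-k}$ for every $k$. Also, $g$ is the convolution of $D'$ with a fixed Schwartz function modulated at frequency $t$. Integration by parts gives $|g|\le Ct\|D\|_\infty$. Hence $|\varphi_g(t)|\le\|g\|_1\le C(t\|D\|_\infty)^{1-\eta}$.

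(b) On the interval with endpoints $\pm\max(1,|t|)$ we have $|\Delta|\le C\|h\|_\varepsilon/\varphi_\varepsilon(t)$. By (6.1),
$$|\Delta^{(i)}(t)|\varphi_\varepsilon(t)\le C\|h\|_\varepsilon^{1-\eta}\varphi_\varepsilon(t)^\eta,\qquad i=0,1,2 .$$
Let $j:=\lceil\gamma_\varepsilon\rceil$. Near zero, $|\varphi_\varepsilon^{(j)}(t)|\le C/|t|$ and $|\Delta(t)|\le C|t|\,\|h\|_\varepsilon^{1-\eta}$. The Leibniz rule and the Parseval identity therefore yield
$$\int(1+|y|)^{2j}(f_\varepsilon*h)^2(y)\,dy\le C\|h\|_\varepsilon^{2-2\eta}.$$
If $\gamma_\varepsilon<2$, the stable density is at least $c(1+|y|)^{-1-\gamma_\varepsilon}\ge c(1+|y|)^{-2j}$. By tightness, so is $f_\varepsilon*\mu$. The claim follows from
$$H^2\le\int\frac{(f_\varepsilon*h)^2}{f_\varepsilon*(\mu+\nu)} .\tag{6.2}$$
If $\gamma_\varepsilon=2$, use $H^2\le\|f_\varepsilon*h\|_1$ and the Cauchy–Schwarz inequality. □

**Lemma 6.2** *Let $(\mu_m^+,\mu_m^-)$ be a light sequence of pairs. Let $L_m\to\infty$, with ratios of successive terms tending to one. If*
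$$H\le e^{-(1+o(1))L_m}\qquad\text{and}\qquad\|D\|_\infty\ge e^{-(r+o(1))L_m},$$
*then (4.1) holds.*

**Proof** Choose $m=m(n)$ with $L_m\sim\frac{1+\eta}2\ln n$, so that $nH^2\to0$. Fix a law $\mu_0$ with a smooth density supported in $[-\ell,\ell]$. Here $\ell\le M$, and $e^{-(\ell/M)^\tau}\ge2/3$ if $\tau<\infty$. Let $L_X$ exceed the Sobolev integral of $\mu_0$.

Put $w:=n^{-\eta}$ and $p:=w^{\alpha_X+2}$, and let $\mu_0^w$ be the image of $\mu_0$ under $\theta\mapsto w\theta$. Define
$$\widetilde\mu^\pm:=(1-p)\mu_0+p\,\mu_m^\pm*\mu_0^w .$$
The second term has Sobolev norm $o(1)$. Since $M'<M$, its tails are at most $Cp\,e^{-(x/M)^\tau}$, and for $\tau=\infty$ it is eventually supported in $[-M,M]$. Thus both laws belong to the class in (4.1) for large $n$.

Convolution and mixing do not increase $H$. The new difference of cdf's is $p\,D*\mu_0^w$. Since $\|D\|_\infty\ge n^{-C}$, inequality (6.1) with a sufficiently small loss in the exponent gives
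$$\|D*\mu_0^w-D\|_\infty\le Cw\|D'\|_\infty=o(\|D\|_\infty).$$
By Le Cam's two-point inequality, the risk is at least $cp^2\|D\|_\infty^2$. Now let $\eta\to0$. □

**Proof of Theorem 4.2** *Upper bounds.* Part (b) is trivial. In part (c), $|\Delta|\le2$ gives $\|h\|_\delta\le2\|h\|_\varepsilon^{k_\delta/k_\varepsilon}$, and Lemma 3.2 gives (3.1).

For part (a), let $m$ be the largest even integer with $\|h\|_\varepsilon\le e_m:=m^{-\kappa_\varepsilon m}$. Put $T:=m^{1/\gamma_\varepsilon}$ and $R:=m/T$. Then $|\Delta|\le C^me_m$ on $[-T,T]$. Consider
$$w(\theta):=\frac1T\int_0^T\sin^m(t\theta/m)\,dt .$$
This is the Fourier transform of a measure on $[-T,T]$ with total variation at most one. Hence $|\int w\,dh|\le C^me_m$. Moreover,
$$c^m\min(1,|\theta|/R)^m\le w(\theta)\le(|\theta|/R)^m,$$
where the left side follows from Jensen's inequality. We have $\mathbb E|X|^m\le C^mm^{m/\tau}$ and $R^{-m}m^{m/\tau}=e_m$. As $\nu$ is nonnegative, it follows that
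$$\int\min(1,|\theta|/R)^m\,d(\mu+\nu)\le C^me_m.\tag{6.3}$$

Let $P(t):=\sum_{j<m}\frac{(it)^j}{j!}\int_{|\theta|\le R}\theta^j\,dh$. Taylor's formula and (6.3) give
$$|\Delta(t)-P(t)|\le C^me_m\Big(1+\frac{(R|t|)^m}{m!}\Big)\le C^me_m\max(1,|t|/T)^m .$$
In particular, $|P|\le C^me_m$ on $[-T,T]$. Chebyshev's growth bound says that $|P(t)|\le(2|t|/T)^m\sup_{[-T,T]}|P|$ for $|t|\ge T$. Therefore $|\Delta(t)|\le C^me_m\max(1,|t|/T)^m$ for all $t$.

Since $\sup_t|t|^m\varphi_\delta(t)\le C^mm^{m/\gamma_\delta}$, we obtain $\|h\|_\delta\le C^mm^{-\kappa_\delta m}$. By the choice of $m$, $\ln(1/\|h\|_\varepsilon)\sim\kappa_\varepsilon m\ln m$. Lemma 3.2 now gives (3.1) with $r=\kappa_\delta/\kappa_\varepsilon$.

*Lower bounds.* Put $\tau_*:=\max(\tau,2)$, $c_0:=\min(1,M/4)$ and $s:=c_0m^{1/\tau_*-1}$. Let $\zeta_1,\dots,\zeta_m$ be independent random signs. Let $\mu_m^\pm$ be the law of $s\sum_j\zeta_j$ given $\prod_j\zeta_j=\pm1$. Then
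$$\Delta(t)=2(i\sin st)^m .$$
These laws are supported in $[-ms,ms]$. For $x\le ms$, Hoeffding's inequality bounds their tails by
$$4\exp\{-\tfrac m2(x/ms)^2\}\le4\exp\{-\tfrac12(x/c_0)^{\tau_*}\}.$$
So the sequence is light. We distinguish three cases.

- Suppose $\kappa_\delta\ge0$ and $\kappa_\varepsilon>0$. Then $\tau_*=\tau$, and $|\Delta(t)|\le2(s|t|)^m$ gives $\|h\|_\varepsilon\le C^me_m$. At $t=m^{1/\gamma_\delta}$ we have $st=c_0m^{-\kappa_\delta}\le1$, so $|\Delta(t)|\varphi_\delta(t)\ge c^mm^{-\kappa_\delta m}$. For $\gamma_\varepsilon<2$, apply Lemmas 6.1 and 6.2 with $L_m=\kappa_\varepsilon m\ln m$.

  For Gaussian $\varepsilon$, symmetry and tightness of $\mu_m^++\mu_m^-$ give $f_\varepsilon*(\mu_m^++\mu_m^-)\ge cf_\varepsilon$. The moments of $h$ of order below $m$ vanish. Thus (6.2) yields
$$H^2\le C\sum_{j\ge m}\frac{(\int\theta^j\,dh)^2}{\sigma_\varepsilon^{2j}\,j!}\le\sum_{j\ge m}C^jj^{-2\kappa_\varepsilon j}\le C^me_m^2,$$
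and the same $L_m$ works.

- Suppose $\kappa_\delta<0$ and $\gamma_\delta<2$. Put $T:=\pi/(2s)$. Then $T^{\gamma_\delta}\le Cm^{1-c}$ and $|\Delta(T)|\varphi_\delta(T)=2e^{-k_\delta T^{\gamma_\delta}}$. Splitting at $|t|=(1-\eta)T$ gives
$$\|h\|_\varepsilon\le2e^{-cm}+2\exp\{-k_\varepsilon((1-\eta)T)^{\gamma_\varepsilon}\}.$$
Apply Lemmas 6.1 and 6.2 with $L_m=T^{\gamma_\delta}\ln T$ in part (b), and with $L_m=k_\varepsilon T^\gamma$ in part (c).

- Suppose both errors are Gaussian and $\tau<2$. The pairs constructed in the proof of Theorem 4.4 are then light for every $v$. Let $v\to\infty$. □

**Proof of Theorem 4.3** Write $a:=k_\varepsilon$, $b:=k_\delta$ and $\Sigma:=\{|\Im z|<a\}$. For $\Re z>0$ and $0<\Im z<a$, put
$$\omega(z):=c\,\Re\int_M^z\Big(\sinh^2\frac{\pi\zeta}{2a}-\sinh^2\frac{\pi M}{2a}\Big)^{-1/2}d\zeta .$$
The expression in parentheses lies in the upper half-plane, so the integrand has argument in $(-\pi/2,0)$. Hence $\omega$ increases in $\Re z$ and in $\Im z$.

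The integrand is real on $(M,\infty)$, purely imaginary on the rest of the boundary, and exponentially small at infinity. Even reflection in both axes therefore gives a bounded harmonic function on $\Sigma\setminus[-M,M]$. It vanishes on the slit and is constant on $\partial\Sigma$. Choose $c$ so that this constant is one. Then $\omega$ is the harmonic measure in the theorem, and integration along the imaginary axis gives $\omega(ib)=r$. By monotonicity, each set $\{\omega\le r_1\}$ with $r_1<r$ lies in a strip $|\Im z|\le b_1$ with $b_1<b$.

Let $\Psi$ map $\Sigma\setminus[-M,M]$ conformally onto an annulus $1<|\zeta|<R$, with $\Psi(M)=1$. Then $|\Psi|=R^\omega$. By symmetry, $\Psi$ is odd and commutes with conjugation. So $J:=(\Psi+1/\Psi)/2$ extends across the slit. It maps $\Sigma$ conformally onto the interior $E_R$ of the ellipse with foci $\pm1$ and sum of semiaxes $R$, and it sends $[-M,M]$ onto $[-1,1]$.

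Let $T_j$ be the Chebyshev polynomials. Recall that a holomorphic function bounded by $B$ in $E_\varrho$ has $j$th Chebyshev coefficient at most $2B\varrho^{-j}$ in modulus.

*Upper bound.* The map $J$ is the composition of $\tanh(\pi z/(4a))$ with a conformal map of the disc onto $E_R$. The latter has a bounded derivative, because the ellipse is an analytic curve. Hence $|(T_j\circ J)'(z)|\le Cj^2R^je^{-c|\Re z|}$ in $\Sigma$. A contour shift bounds the Fourier transform of this derivative by $Cj^2R^je^{-a|t|}$.

Let $m$ be the largest even integer with $\|h\|_\varepsilon\le R^{-m}$. By Lemma 3.2,
$$\Big|\int T_j\circ J\,dh\Big|\le Cm^2R^{\,j-m+\eta m},\qquad j\le m.\tag{6.4}$$

Fix $1<\varrho<R^r$. The function $F_\delta(x-z)$ is holomorphic in $|\Im z|<b$ and bounded in each narrower strip, uniformly in $x$. Therefore $F_\delta(x-z)=\sum_jc_jT_j(J(z))$ where $|\Psi(z)|\le\varrho$, and $\sum_j|c_j|\varrho^j\le C$.

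For real $\theta$, put $\zeta:=|\Psi(\theta)|$, so that $|T_j(J(\theta))|\le\zeta^j$. Then
$$\Big|F_\delta(x-\theta)-\sum_{j<m}c_jT_j(J(\theta))\Big|\le C(\zeta/\varrho)^m\le C\varrho^{-m}\big\{2+T_m(J(\theta))\big\}.$$
If $\zeta\le\varrho$, the first inequality follows by summing the tail of the series. If $\zeta>\varrho$, it follows by bounding the two terms separately. The second inequality holds because $m$ is even.

The expression in braces has $\mu$-integral at most $3$, and (6.4) controls its $\nu$-integral. Applying (6.4) also to the partial sum gives $\|D\|_\infty\le Cm^2R^{\eta m}\varrho^{-m}$. Since $\varrho$ may be arbitrarily close to $R^r$, this proves (3.1).

*Lower bound.* As $r$ is continuous in $M$, we may make the preceding construction with some $M'<M$. For even $m$, let $\mu_m^\pm$ be the image under $J^{-1}$ of the law on $[-1,1]$ with density $(1\pm T_m(w))/(\pi\sqrt{1-w^2})$. Then $\int G\,dh$ is the $m$th Chebyshev coefficient of $G\circ J^{-1}$. Taking $G(z)=e^{itz}$ gives $\|h\|_\varepsilon\le2R^{-m}$.

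Next take $G=f_\delta$, and write $J(ib)=i\beta$. The function $f_\delta\circ J^{-1}$ is even, with simple poles at $\pm i\beta$. It is thus a nonzero multiple of $(w^2+\beta^2)^{-1}$ plus a function holomorphic in $E_R$. The even coefficients of the first term have modulus $c(\beta+\sqrt{1+\beta^2})^{-m}=cR^{-rm}$. Those of the second term are negligible, since $r<1$. Hence $|D'(0)|\ge cR^{-rm}$ for large $m$. Apply (6.1), Lemma 6.1(b) and Lemma 6.2 with $L_m=m\ln R$. □

**Proof of Theorem 4.4** Rescale so that $\sigma_\varepsilon=1$. By continuity of $r$, we may work with a fixed $v>M^2/2$ for the upper bound and a fixed $v<M^2/2$ for the lower bound. Put $S:=S_\varepsilon$ and
$$\rho:=\frac{S-1}{S+1},\qquad q:=\frac{S_\delta-1}{S_\delta+1},\qquad \xi:=\theta\sqrt{\frac{S^2+1}{S(S^2-1)}},\qquad \Omega:=\exp\Big\{-\frac{\rho^2\xi^2}{1+\rho^2}\Big\}.$$
Then $\rho<q<1$, $r=\ln q/\ln\rho$, $S^2+1=2(1+v)$, and
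$$\Omega\,e^{\xi^2/2}=e^{\theta^2/(2v)},\qquad \theta^2/v+\theta^2/\sigma_\delta^2=S_\delta\,\xi^2.\tag{6.5}$$

Let $p_j$ be the Hermite polynomials orthonormal for the weight $\pi^{-1/2}e^{-\xi^2}$. We use the generating function $\sum_jp_j(\xi)z^j/\sqrt{j!}=e^{\sqrt2\xi z-z^2/2}$, Cramér's inequality $|p_j(\xi)|\le2e^{\xi^2/2}$, and Mehler's formula
$$\sum_j\lambda^jp_j(\xi)^2=(1-\lambda^2)^{-1/2}\exp\Big\{\frac{2\lambda\xi^2}{1+\lambda}\Big\},\qquad0<\lambda<1.\tag{6.6}$$
Define
$$g_j(y):=\sqrt{\frac{S(S+1)}{S^2+1}}\ \rho^{-j/2}\,p_j\Big(y\sqrt{\frac S{S^2+1}}\Big)\exp\Big\{-\frac{(S-1)y^2}{2(S^2+1)}\Big\}.$$
A Gaussian integration of the generating function shows that
$$\mathbb E\,g_j(\theta+\varepsilon)=\Omega\,p_j(\xi).\tag{6.7}$$

*Upper bound.* Let $m$ be the largest integer with $H^2\le\rho^m$. Since $2v>M^2$, both $\mathbb Ee^{X^2/(2v)}$ and $\mathbb Ee^{Y^2/(S^2+1)}$ are bounded under $\mu$.

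*Step 1: comparison of moments.* Cramér's inequality gives $\mathbb E_\mu g_j(Y)^2\le C\rho^{-j}$. Formula (6.6) with $\lambda=\rho$ gives $\|g_j\|_\infty\le C\rho^{-j}$. For two densities we have $|f_1-f_2|\le2\sqrt{f_1}\,|\sqrt{f_1}-\sqrt{f_2}|+(\sqrt{f_1}-\sqrt{f_2})^2$. Together with (6.7), this yields
$$\Big|\int\Omega p_j\,dh\Big|\le C\big(\rho^{(m-j)/2}+\rho^{m-j}\big),\qquad j\ge0.\tag{6.8}$$

*Step 2: expansion of the target.* Regard $u:=F_\delta(x-\theta)/\Omega$ as an entire function of $\xi$. From $|F_\delta(z)|\le Ce^{(\Im z)^2/(2\sigma_\delta^2)}$ and (6.5),
$$|u(\xi_1+i\xi_2)|\le C\exp\Big\{\frac{\rho^2\xi_1^2}{1+\rho^2}+\frac{(S_\delta-1)\xi_2^2}2\Big\}.$$
Its Hermite coefficients $c_j$ satisfy
$$\sum_jc_j\frac{z^j}{\sqrt{j!}}=\pi^{-1/2}\int u(\xi)\,e^{-(\xi-z/\sqrt2)^2}d\xi .$$
Shift the contour to $\Im\xi=\sqrt2\,\Im z/(S_\delta+1)$. The modulus of the integral is then at most
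$$C\exp\{\rho^2(\Re z)^2/2+q(\Im z)^2/2\}\le Ce^{q|z|^2/2}.$$
Cauchy's estimate gives $|c_j|\le C(1+j)^{1/4}q^{j/2}$. Thus $u=\sum_jc_jp_j$ pointwise, and for any fixed $q_1\in(q,1)$,
$$\sum_j|c_j|\,q_1^{-j/2}\le C.\tag{6.9}$$

*Step 3: a nonnegative majorant.* Define
$$Q(\xi):=\sum_{j\le m/2+m^{2/3}}p_j(\xi/\sqrt2)^2 .$$
We have $Q\le Cm\,e^{\xi^2/2}$ and $\int Qe^{-\xi^2/2}d\xi\le Cm$. So $\int Q^2e^{-\xi^2}d\xi\le Cm^2$, and the Hermite coefficients of $Q$ are $O(m)$. Its degree is at most $m+2m^{2/3}$. By (6.5), $\int\Omega Q\,d\mu\le Cm$. Hence (6.8) gives
$$\int\Omega Q\,d(\mu+\nu)\le e^{o(m)}.\tag{6.10}$$

Let $I:=\{\xi:\rho^2\xi^2/(1+\rho^2)^2\le m/2\}$. For $\xi\in I$, let $\lambda$ be the largest number in $[\rho^2,1-m^{-1/3}]$ with $\lambda\xi^2/(1+\lambda)^2\le m/2$. Put
$$B:=\lambda^{-m/2}\exp\{\lambda\xi^2/(1+\lambda)\}.$$
We claim that $B\le e^{o(m)}Q$ on $I$. By (6.6), the numbers
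$$\pi_j:=(1-\lambda^2)^{1/2}e^{-\lambda\xi^2/(1+\lambda)}\lambda^jp_j(\xi/\sqrt2)^2$$
form a probability distribution. Differentiation in $\lambda$ shows that its mean and variance are
$$\frac{\lambda\xi^2}{(1+\lambda)^2}+\frac{\lambda^2}{1-\lambda^2}\le\frac m2+m^{1/3},\qquad \frac{\lambda(1-\lambda)\xi^2}{(1+\lambda)^3}+\frac{2\lambda^2}{(1-\lambda^2)^2}\le Cm .$$
For large $m$, at least half of the mass lies within $m^{2/3}/2$ of the mean. All these indices $j$ occur in $Q$, and they satisfy $\lambda^j\le e^{o(m)}\lambda^{m/2}$. Indeed, if $\lambda=1-m^{-1/3}$, then $\lambda^{-m/2}=e^{o(m)}$. Otherwise the mean is at least $m/2$, and we use $\lambda\ge\rho^2$. Summing gives $1/2\le e^{o(m)}Q/B$, as claimed.

*Step 4: the remainder.* Put $u_m:=\sum_{j<m}c_jp_j$. On $I$, (6.6) gives $|p_j|\le Cm\lambda^{(m-j)/2}B$.

If $\lambda\ge q_1$, sum over $j\ge m$ using (6.9). If $\lambda<q_1$, sum over $j<m$ and use $|u|\le1/\Omega\le\lambda^{m/2}B$. In both cases,
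$$|u-u_m|\le Cm\,q_1^{m/2}B\le e^{o(m)}q_1^{m/2}Q\qquad\text{on }I.\tag{6.11}$$

Outside $I$, formula (6.6) with $\lambda=\rho^2$ gives $\Omega|p_j|\le C\rho^{-j}$. Hence $\Omega|u-u_m|\le Cq_1^{m/2}\rho^{-m}$ there. The complement of $I$ is $\{|\theta|>\theta_*\}$, where
$$\frac{\theta_*^2}{S^2+1}=m\Big(\frac1{S-1}+\frac1{S+1}\Big)\ge m\ln\frac1\rho .$$
By the symmetry of $\varepsilon$ and Markov's inequality,
$$\nu(|\theta|>\theta_*)\le2\mathbb P_\nu(|Y|>\theta_*)\le4\mathbb P_\mu(|Y|>\theta_*)+4H^2\le C\rho^m,$$
and likewise for $\mu$.

Finally,
$$D(x)=\sum_{j<m}c_j\int\Omega p_j\,dh+\int\Omega(u-u_m)\,dh .$$
By (6.8) and (6.9), the sum is $O(q_1^{m/2})$. So is the integral outside $I$. By (6.10) and (6.11), the integral over $I$ is at most $e^{o(m)}q_1^{m/2}$ in modulus. Since $q_1>q$ is arbitrary, (3.1) holds with $H$ in place of $\|h\|_\varepsilon$.

*Lower bound.* Let $\phi_v$ be the $\mathcal N(0,v)$ density. For odd $m$, let $\mu_m^\pm$ have the densities
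$$\phi_v(\theta)\big\{1\pm\tfrac12p_m(\xi)e^{-\xi^2/2}\big\}.$$
These form a light sequence. By (6.5) and orthogonality, $\int\Omega p_j\,dh$ equals a fixed constant for $j=m$ and vanishes otherwise. Up to a common factor, the functions $\rho^{j/2}g_j$ form an orthonormal basis of $L^2(\phi_{1+v})$. So (6.2), (6.7) and the Parseval identity give
$$H^2\le\int(f_\varepsilon*h)^2/\phi_{1+v}=C\rho^m .$$

By (6.5), $D''(0)$ is a fixed nonzero multiple of the $m$th Hermite coefficient of $\xi e^{-(S_\delta-1)\xi^2/2}$. For this function, the generating series in Step 2 equals $cze^{-qz^2/2}$. With $m=2k+1$, we obtain
$$|D''(0)|=c\sqrt{m!}\,\frac{(q/2)^k}{k!}\ge c\,q^{m/2}.$$
Apply (6.1) and Lemma 6.2 with $L_m=\frac m2\ln(1/\rho)$. □

**Proof of Theorem 4.5** Note that $A|y|^\gamma=\sup_{x\ge0}\{x|y|-(x/M)^\tau\}$. If $U\in\mathcal U_A$ and $0<s<1$, then $sU+s-1\in\mathcal U_{sA}$. Since $U\le0$ on $\mathbb R$, we get $r(A)\le r(sA)\le r(A)+1-s$. Thus $r(\cdot)$ is continuous. The two constraints and the choice $U\equiv-1$ show that $k_\delta/k_\varepsilon\le r(A)\le1$.

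*Upper bound.* Let $A'>A$ and $\mu,\nu\in\mathcal T(\tau,M)$. Then $\Delta$ is entire, and $|\Delta(z)|\le C_1e^{A'|\Im z|^\gamma}$ with a fixed $C_1\ge1$. For $L:=\ln(1/\|h\|_\varepsilon)$, the function $L^{-1}\ln|\Delta(L^{1/\gamma}z)/C_1|$ belongs to $\mathcal U_{A'}$. Hence $\|h\|_\delta\le C_1\|h\|_\varepsilon^{r(A')}$. Lemma 3.2 and continuity give (3.1).

*Lower bound.* Choose $A''<A'<A$, $U\in\mathcal U_{A''}$ and $t_0$ such that $k_\delta|t_0|^\gamma-U(t_0)<r(A)+\eta$. Convolve $U$ with a sufficiently narrow radial mollifier and subtract $\eta$. The result is smooth and belongs to $\mathcal U_{A'}$. Here the second constraint needs checking only on a compact interval, where it follows from upper semicontinuity. The value at $t_0$ falls by at most $\eta$. After a reflection and a small change of $t_0$, we may therefore assume that $U\in\mathcal U_{A'}$ is smooth, $t_0>0$, and $k_\delta t_0^\gamma-U(t_0)<r(A)+2\eta$.

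Put $V(z):=mU(m^{-1/\gamma}z)$ and $t_m:=m^{1/\gamma}t_0$. The oscillation of $V$ on unit discs within $|z|\le Cm^{1/\gamma}$ is $o(m)$.

We use Hörmander (1990, Theorem 4.4.2). For subharmonic $\Phi$ on $\mathbb C$, it states that $\bar\partial w=g$ has a solution with
$$\int_{\mathbb C}|w|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-\Phi}$$
whenever the right side is finite. Take $\Phi=2V+2\ln|z-t_m|$ and $g=\bar\partial\chi$. Here $\chi$ is a translate of a fixed smooth cutoff, equal to one near $t_m$ and supported in the unit disc about $t_m$.

The singular weight forces $w(t_m)=0$. So $G:=e^{V(t_m)}(\chi-w)$ is entire, $G(t_m)=e^{V(t_m)}$, and $\int_{\mathbb C}|G|^2e^{-2V}(1+|z|^2)^{-3}\le e^{o(m)}$. Define
$$G_1(z):=z\,G(z)\Big(\frac{\sin(z-t_m)}{z-t_m}\Big)^6 .$$
The mean value inequality on unit discs and the two constraints on $U$ give
$$|G_1(z)|\le\frac{e^{o(m)}}{1+|z|^2}\exp\{A'(|\Im z|+1)^\gamma+6|\Im z|\},\qquad \|G_1\varphi_\varepsilon\|_\infty\le e^{-m+o(m)}.$$
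Also, $|G_1(t_m)|\varphi_\delta(t_m)\ge e^{-(r(A)+2\eta)m}$ for large $m$.

The inverse Fourier transform of $G_1$ has integral zero. By a contour shift, its modulus is at most $e^{o(m)}e^{-(|\theta|/M')^\tau}$ for some $M'<M$. Its real or imaginary part retains the last two Fourier bounds, up to a factor of two. Divide that part by a suitable factor $e^{o(m)}$. Then complete its positive and negative parts to probability measures by equal atoms at zero. This gives a light sequence of pairs. Apply Lemmas 6.1 and 6.2 with $L_m=m$, and let $\eta\to0$. □
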